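# A short derivation of the shape gradient for a state-constrained optimal control problem

Claude

*Autonomous unpublished manuscript*

**Summary.** A short proof is given of the formula of Hintermüller and Ring for the shape gradient which drives their level set method for state-constrained elliptic control problems. The original hypotheses suffice: an interface of class $C^{1,1}$, velocity fields of class $C^2$, and a state bound in $H^5$. The formula is obtained by differentiating Green's identity with a fixed test function. The normal derivative of the test function cancels, so that the adjoint state can be inserted although it is only known to lie in $H^1$. Its Neumann trace enters the result by $H^{-1/2}$ duality. No linearized state equation and no traces of second derivatives of the state are needed.

*Mathematics Subject Classification (2020):* 35R35, 49K20, 49Q10, 49Q12

## 1 Introduction

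The subject of this note is the shape sensitivity analysis associated with the control problem

$$
\begin{aligned}
&\text{minimize} && \tfrac12\|y-y_d\|_{L^2(\Omega)}^2+\tfrac\alpha2\|u\|_{L^2(\Omega)}^2\\
&\text{subject to} && -\Delta y=u \ \text{ and }\ y\le\psi \ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega .
\end{aligned}
\tag{1.1}
$$

Hintermüller and Ring [7] treat the boundary $\Gamma$ of the active set as the unknown. For a trial interface they solve part of the optimality system, and they measure the defect in the remaining conditions by a functional $K(\Gamma)$. Their main theorem [7, Thm. 2] gives the Eulerian derivative of $K$. It rests on the existence of material derivatives [7, Thm. 1]. We prove both theorems here. The free boundary characterization [7, Prop. 2] only motivates the definition of $K$ and is not used. For a further development of the shape calculus view of (1.1) see [2].

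The difficulty is that $K$ depends on normal derivatives of the state on the moving boundary, as in Neumann data tracking for Bernoulli problems [1]. In [7] these are differentiated by the chain rule; a recent computation of the same kind is [3, Sec. 3]. That route requires the linearized state equation, the derivative of the normal, second normal derivatives, and the splitting of the Laplacian on $\Gamma$. The last two involve traces which $H^2$-regularity does not provide.

The rearrangement method [8], applied to Bernoulli problems in [5], and the averaged adjoint method [10] avoid differentiating the state. They produce a volume expression containing derivatives of the velocity, which must then be converted to boundary form. The general conversion in [10, Prop. 3.3] assumes $W^{1,1}$-regularity of the tensors involved, whereas here the gradient of the adjoint state is only known to lie in $L^2$.

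Our aim is to remove these computations. We show that the normal derivative of the state is differentiable, without calculating its derivative, and then read off what is needed from Green's formula. The same curvature-free term containing the normal derivative of the test function appears on both sides. Once it is cancelled, the identity extends to $H^1$ test functions, and the adjoint state is one of them.

The tools are classical. Differentiating the inverse of a transported operator goes back to Murat and Simon [11]; see also [6, Ch. 5]. Transport formulas for integrals are found in [12, Ch. 2], and differentiating a weak formulation with a fixed test function is the usual treatment of Neumann problems [12, Ch. 3]. For smooth data the pointwise form of our identity (3.7) is implicit in [7], and it is akin to the shape derivative of the Dirichlet-to-Neumann map [9]. The skew-symmetric system (2.3) is the real version of the familiar complex form of the optimality system. The contribution of this note is to combine these tools into a short, complete proof at $C^{1,1}$ regularity.

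Section 2 introduces the state system and the functional, and Section 3 derives the shape gradient. Material derivatives are treated in Appendix A.

## 2 Relaxed Optimality Conditions

The following assumptions hold throughout.

(A1) $\Omega\subset\mathbb R^d$, $d\ge2$, is bounded and open. The nonempty compact set $\mathcal A\subset\Omega$ is the closure of an open set with boundary $\Gamma$ of class $C^{1,1}$.

(A2) $\psi\in H^5(\Omega)$, $y_d\in H^1(\Omega)$, and $\alpha,c_1,c_2>0$.

This includes the setting of [7], where $d\le3$, $\Omega$ is piecewise smooth and $y_d\in H^2(\Omega)$.

Put $\mathcal I=\Omega\setminus\mathcal A$ and $\Sigma=\partial\Omega$. The unit normal $n$ on $\Gamma$ exterior to $\mathcal I$ is Lipschitz, and $\kappa=\operatorname{div}_\Gamma n\in L^\infty(\Gamma)$ is the additive mean curvature. We write $\langle\cdot,\cdot\rangle$ for the pairing of $H^{-1/2}(\Gamma)$ with $H^{1/2}(\Gamma)$. The space $H^1_\Sigma(\mathcal I)$ consists of the restrictions to $\mathcal I$ of functions in $H^1_0(\Omega)$, so restrictions of functions in $\mathcal D(\Omega)$ are dense in it. The same symbols are used for spaces of vector-valued functions.

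The relaxed optimality system asks for $y,u\in H^1_\Sigma(\mathcal I)$ with

$$
\Delta y+u=0,\quad y-\alpha\Delta u=y_d\ \text{ in }\mathcal I,\qquad
y=\psi,\quad u=-\Delta\psi\ \text{ on }\Gamma .
\tag{2.1}
$$

With $w=y-\psi$, $z=u+\Delta\psi$ and $m(s)=\frac12\max(0,s)^2$, the cost functional of [7] is

$$
K(\Gamma)=\frac1{|\Gamma|}\int_\Gamma\Big(\tfrac12|\partial_nw|^2+c_1m(\partial_nz)\Big)\,d\Gamma+c_2\int_{\mathcal I}m(w)\,dx .
\tag{2.2}
$$

We combine the two unknowns by setting

$$
q=\begin{pmatrix}w\\ \sqrt\alpha\,z\end{pmatrix},\qquad
B=\frac1{\sqrt\alpha}\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad
f=\frac1{\sqrt\alpha}\begin{pmatrix}0\\ \psi-y_d+\alpha\Delta^2\psi\end{pmatrix}\in H^1(\Omega).
$$

Then (2.1) becomes

$$
\Delta q=Bq+f\ \text{ in }\mathcal I,\qquad q=0\ \text{ on }\Gamma,
\tag{2.3}
$$

and, with $a=\partial_nq$,

$$
K(\Gamma)=\frac1{|\Gamma|}\int_\Gamma j(a)\,d\Gamma+\int_{\mathcal I}h(q)\,dx,\qquad
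j(\xi)=\tfrac12\xi_1^2+\tfrac{c_1}{\alpha}m(\xi_2),\quad h(\xi)=c_2m(\xi_1).
\tag{2.4}
$$

The gradients $Dj$ and $Dh$ are Lipschitz, $h(0)=0$, and $\xi\cdot Dj(\xi)=2j(\xi)$. Since $B$ is skew-symmetric, the form

$$
b(v,\varphi)=\int_{\mathcal I}(\nabla v:\nabla\varphi+Bv\cdot\varphi)\,dx
$$

is coercive on $H^1_0(\mathcal I)$.

Let $\zeta\in\mathcal D(\Omega)$ equal $1$ near $\mathcal A$, and put $\ell=(1-\zeta)(-\psi,\sqrt\alpha\,\Delta\psi)\in H^3(\Omega)$. Including the condition on $\Sigma$, the state system is equivalent to

$$
q-\ell\in H^1_0(\mathcal I),\qquad (\Delta-B)(q-\ell)=\tilde f:=f-(\Delta-B)\ell\in H^1(\Omega).
\tag{2.5}
$$

As $\Sigma$ may be rough, we use the Banach spaces

$$
X=\{v\in H^1_0(\mathcal I):\zeta v\in H^2(\mathcal I)\},\qquad
Y=\{r\in H^{-1}(\mathcal I):\zeta r\in L^2(\mathcal I)\}
$$

with their graph norms.

**Proposition 1** *The operator $\Delta-B:X\to Y$ is an isomorphism. In particular, (2.1) has a unique solution, $q\in H^2(\mathcal I\cap U)$ for every open $U\Subset\Omega$, and $a\in H^{1/2}(\Gamma)$.*

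*Proof.* By the Lax–Milgram theorem, $\Delta-B:H^1_0(\mathcal I)\to H^{-1}(\mathcal I)$ is an isomorphism. For $r=(\Delta-B)v$ we have

$$
\Delta(\zeta v)=\zeta r+\zeta Bv+2(\nabla\zeta\cdot\nabla)v+v\,\Delta\zeta .
$$

On a bounded open set of class $C^{1,1}$, the Laplacian is an isomorphism from $H^2\cap H^1_0$ onto $L^2$ [4, Thm. 2.2.2.3]. Apply this on $\Omega'\setminus\mathcal A$, where $\Omega'$ is smooth and $\operatorname{supp}\zeta\subset\Omega'\Subset\Omega$. It shows that $v\in X$ if and only if $r\in Y$, with equivalent norms. The remaining claims follow from (2.5), on choosing $\zeta=1$ on $U$, and from the trace theorem. □

Since $q$ vanishes on $\Gamma$, we have

$$
\nabla q=a\otimes n\quad\text{on }\Gamma .
\tag{2.6}
$$

## 3 Shape Sensitivity Analysis

A field $V\in C([0,T);C^2(\overline\Omega,\mathbb R^d))$ is called *admissible* if its flow $T_t$ maps $\Omega$ onto itself. In [7] this is ensured by tangency to $\Sigma$. Without a time argument, $V$ stands for $V(0)$. Then $T_t=\mathrm{id}+tV+o(t)$, uniformly together with the first and second spatial derivatives. On $\Gamma$ we put $v_n=V\cdot n$ and $V_\tau=V-v_nn$; both are Lipschitz.

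Let $y_t,u_t,q_t,a_t$ be the quantities belonging to $\mathcal I_t=T_t(\mathcal I)$ and $\Gamma_t=T_t(\Gamma)$. All $t$-derivatives are right derivatives at $t=0$, and the subscript $0$ is omitted. The Eulerian derivative is $dK(\Gamma;V)=\frac d{dt}K(\Gamma_t)$.

The *material derivative* of a family $g_t$ is $\dot g=\frac d{dt}(g_t\circ T_t)$, the limit being taken in the norm of a specified space. A fixed function $g\in H^1(\Omega)$ has the material derivative $\partial_Vg=(V\cdot\nabla)g$ in $L^2$, because

$$
g\circ T_t-g=\int_0^t(V(s)\cdot\nabla g)\circ T_s\,ds .
$$

By the chain rule, the limit is in $H^1$ if $g\in H^2(\Omega)$.

**Theorem 1** *Assume (A1), (A2) and let $V$ be admissible. Then $\dot y$, $\dot u$ and $\dot q$ exist in $H^1(\mathcal I)$, and $\dot a$ exists in $L^2(\Gamma)$, all as strong limits.*

*Proof.* This is shown in Appendix A. □

Weak convergence for $y$ and $u$ is [7, Thm. 1]. The space $H^1_0$ named there has to be understood up to the traces $\dot y=\partial_V\psi$ and $\dot u=-\partial_V\Delta\psi$ on $\Gamma$.

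Replacing $V(t)$ by $\zeta V(t)$ does not change $T_t$ on $\mathcal A$ for small $t$, and hence does not change $K(\Gamma_t)$. For the rest of this section we therefore assume that all $V(t)$ vanish outside a fixed compact subset of $\Omega$.

Recall that $\int_\Gamma\operatorname{div}_\Gamma W\,d\Gamma=0$ for every Lipschitz tangent field $W$. Thus the operator $\partial_\tau=V_\tau\cdot\nabla_\Gamma$, which is bounded from $H^1(\Gamma)$ to $L^2(\Gamma)$, extends by integration by parts to a bounded operator from $L^2(\Gamma)$ to $H^{-1}(\Gamma)$. By interpolation it is bounded from $H^{1/2}(\Gamma)$ to $H^{-1/2}(\Gamma)$. With this, the usual transport formulas hold at the regularity available to us.

**Lemma 1** *Let $F:\mathbb R^N\to\mathbb R$ have a Lipschitz gradient.*

(i) *Let $g_t\in L^2(\mathcal I_t)$ have a material derivative in $L^2(\mathcal I)$, and let $g\in H^1(\mathcal I\cap U)$ for all open $U\Subset\Omega$. With $g'=\dot g-\partial_Vg$,*

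$$
\frac d{dt}\int_{\mathcal I_t}F(g_t)\,dx=\int_{\mathcal I}DF(g)\cdot g'\,dx+\int_\Gamma F(g)\,v_n\,d\Gamma .
\tag{3.1}
$$

(ii) *Let $g_t\in L^2(\Gamma_t)$ have a material derivative in $L^2(\Gamma)$, and let $g\in H^{1/2}(\Gamma)$. With $g'=\dot g-\partial_\tau g\in H^{-1/2}(\Gamma)$,*

$$
\frac d{dt}\int_{\Gamma_t}F(g_t)\,d\Gamma=\langle g',DF(g)\rangle+\int_\Gamma\kappa F(g)\,v_n\,d\Gamma .
\tag{3.2}
$$

*Proof.* Let $S$ be $\mathcal I$ or $\Gamma$, and let $\operatorname{div}_S$ be the corresponding divergence. The Jacobian of $T_t|_S$ is $1+t\operatorname{div}_SV+o(t)$ uniformly, and $|F(\xi+\eta)-F(\xi)-DF(\xi)\cdot\eta|\le C|\eta|^2$. A change of variables shows that in both cases the derivative exists and equals

$$
\int_S\big(DF(g)\cdot\dot g+F(g)\operatorname{div}_SV\big).
\tag{3.3}
$$

For (i), apply the divergence theorem to $F(g)V\in W^{1,1}(\mathcal I)$, which vanishes near $\Sigma$.

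For (ii), we have $\operatorname{div}_\Gamma V=\operatorname{div}_\Gamma V_\tau+\kappa v_n$, so it suffices to show that

$$
\int_\Gamma F(g)\operatorname{div}_\Gamma V_\tau\,d\Gamma=-\langle\partial_\tau g,DF(g)\rangle .
\tag{3.4}
$$

For Lipschitz $g$ this is the divergence theorem for $W=F(g)V_\tau$. In general, take Lipschitz $g_k\to g$ in $H^{1/2}(\Gamma)$. Then $F(g_k)\to F(g)$ in $L^1$ and $\partial_\tau g_k\to\partial_\tau g$ in $H^{-1/2}$. Since $DF$ is Lipschitz, $DF(g_k)$ is bounded in $H^{1/2}$ and tends to $DF(g)$ in $L^2$, hence weakly in $H^{1/2}$. So (3.4) passes to the limit. □

We use the notation $q'=\dot q-\partial_Vq$ and $a'=\dot a-\partial_\tau a$ of the lemma. The differences $q_t\circ T_t-q$ belong to $H^1_0(\mathcal I)$, and so does $\dot q$. Proposition 1 and (2.6) give

$$
q'\in H^1_\Sigma(\mathcal I),\qquad q'=-v_na\ \text{ on }\Gamma .
\tag{3.5}
$$

Moreover, $(\nabla q_t)\circ T_t=\nabla(q_t\circ T_t)\,DT_t^{-1}$ has the derivative $\nabla\dot q-\nabla q\,DV$ in $L^2(\mathcal I)$. Subtracting $\partial_V\nabla q$ shows that $(\nabla q)'=\nabla q'$.

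Now fix $\varphi\in\mathcal D(\Omega)$ with values in $\mathbb R^2$. Green's formula for (2.3) reads

$$
\int_{\Gamma_t}a_t\cdot\varphi\,d\Gamma=\int_{\mathcal I_t}\big(\nabla q_t:\nabla\varphi+(Bq_t+f)\cdot\varphi\big)\,dx .
\tag{3.6}
$$

Both integrands are quadratic forms, so Lemma 1 applies. On the left take $g_t=(a_t,\varphi|_{\Gamma_t})$, for which $g'=(a',v_n\partial_n\varphi)$. On the right take $g_t=(q_t,\nabla q_t,\varphi,\nabla\varphi,f)$, for which $g'=(q',\nabla q',0,0,0)$. Using $q|_\Gamma=0$ and (2.6), we find

$$
\langle a',\varphi\rangle+\int_\Gamma(a\cdot\partial_n\varphi+\kappa\,a\cdot\varphi)\,v_n\,d\Gamma
=b(q',\varphi)+\int_\Gamma(a\cdot\partial_n\varphi+f\cdot\varphi)\,v_n\,d\Gamma .
$$

The terms containing $\partial_n\varphi$ cancel, and all other terms are continuous in $\varphi$ for the $H^1(\mathcal I)$ norm. By density,

$$
\langle a',\varphi\rangle=b(q',\varphi)+\int_\Gamma(f-\kappa a)\cdot\varphi\;v_n\,d\Gamma
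\qquad\text{for all }\varphi\in H^1_\Sigma(\mathcal I).
\tag{3.7}
$$

The adjoint problem of [7] asks for $\mu,\nu\in H^1_\Sigma(\mathcal I)$ with

$$
\begin{aligned}
&\Delta\mu+\nu=c_2m'(w), &&\mu-\alpha\Delta\nu=0 &&\text{in }\mathcal I,\\
&\mu=\frac{\partial_nw}{|\Gamma|}, &&\nu=-\frac{c_1}{\alpha|\Gamma|}m'(\partial_nz) &&\text{on }\Gamma,
\end{aligned}
\tag{3.8}
$$

where $m'(s)=\max(0,s)$. For $p=(\mu,-\sqrt\alpha\,\nu)$ this says

$$
\Delta p=B^{\mathsf T}p+Dh(q)\ \text{ in }\mathcal I,\qquad p=\frac{Dj(a)}{|\Gamma|}\ \text{ on }\Gamma .
$$

Since $Dj(a)\in H^{1/2}(\Gamma)$, the Lax–Milgram theorem yields a unique solution. Its Neumann trace $\partial_np\in H^{-1/2}(\Gamma)$ is defined, as usual, by

$$
\langle\partial_np,\varphi\rangle=b(\varphi,p)+\int_{\mathcal I}Dh(q)\cdot\varphi\,dx
\qquad\text{for all }\varphi\in H^1_\Sigma(\mathcal I).
\tag{3.9}
$$

We now differentiate (2.4) by Lemma 1, taking $F=1$ in (3.2) for the factor $|\Gamma_t|$. Let $\bar\jmath$ be the mean value of $j(a)$ over $\Gamma$. As $h(q)=0$ on $\Gamma$, we obtain

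$$
dK(\Gamma;V)=\langle a',p\rangle+\int_{\mathcal I}Dh(q)\cdot q'\,dx+\frac1{|\Gamma|}\int_\Gamma\kappa\,\big(j(a)-\bar\jmath\,\big)\,v_n\,d\Gamma .
$$

By (3.7) with $\varphi=p$ and (3.9) with $\varphi=q'$, the first two terms add up to

$$
\langle\partial_np,q'\rangle+\int_\Gamma(f-\kappa a)\cdot p\;v_n\,d\Gamma .
$$

Inserting (3.5) and $a\cdot p=2j(a)/|\Gamma|$ gives

$$
dK(\Gamma;V)=-\langle\partial_np,v_na\rangle+\frac1{|\Gamma|}\int_\Gamma\Big(f\cdot Dj(a)-\kappa\big(j(a)+\bar\jmath\,\big)\Big)v_n\,d\Gamma .
\tag{3.10}
$$

Written out in components, with $y=\psi$ on $\Gamma$, this is [7, Thm. 2]. We have thus proved the following.

**Theorem 2** *Assume (A1), (A2) and let $V$ be admissible. Let $(y,u)$ solve (2.1), put $w=y-\psi$ and $z=u+\Delta\psi$, and let $(\mu,\nu)$ solve (3.8). Then the Eulerian derivative of (2.2) exists, and*

$$
\begin{aligned}
dK(\Gamma;V)={}&\alpha\,\langle\partial_n\nu,\,v_n\partial_nz\rangle-\langle\partial_n\mu,\,v_n\partial_nw\rangle\\
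&+\frac{c_1}{|\Gamma|}\int_\Gamma m'(\partial_nz)\Big(\frac1\alpha(y-y_d)+\Delta^2\psi\Big)v_n\,d\Gamma\\
&-\frac1{|\Gamma|}\int_\Gamma\kappa\Big(\tfrac12|\partial_nw|^2+c_1m(\partial_nz)\Big)v_n\,d\Gamma\\
&-\frac1{|\Gamma|^2}\int_\Gamma\kappa\,v_n\,d\Gamma\cdot\int_\Gamma\Big(\tfrac12|\partial_nw|^2+c_1m(\partial_nz)\Big)d\Gamma .
\end{aligned}
\tag{3.11}
$$

*The shape gradient is therefore the normal field*

$$
\nabla_\Gamma K=\Big(\alpha\,\partial_n\nu\,\partial_nz-\partial_n\mu\,\partial_nw
+\frac{c_1}{|\Gamma|}m'(\partial_nz)\Big(\frac{y-y_d}\alpha+\Delta^2\psi\Big)
-\frac\kappa{|\Gamma|}\big(j(a)+\bar\jmath\,\big)\Big)\,n ,
$$

*where the first two products act on $v_n$ through the pairings in (3.11).*

In [7] these two pairings are written as integrals, as are the other $H^{-1/2}$ pairings in Section 4 of that paper. They are Lebesgue integrals whenever $\partial_n\mu,\partial_n\nu\in L^2(\Gamma)$.

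## 4 Conclusions

For a $C^{1,1}$ interface and data satisfying (A2), the shape gradient of [7] follows from the derivative of one identity, (3.6), tested with the adjoint state. Beyond that identity, the argument uses only the existence of the material derivatives and the boundary value (3.5). Curvature enters solely through the variation of surface area, and no regularity of the outer boundary is required.

## Appendix A. Proof of Theorem 1

For small $t$ we have $\zeta=1$ near $T_t(\mathcal A)$, so (2.5) holds on $\mathcal I_t$ with the same $\ell$ and $\tilde f$. Put

$$
\gamma_t=\det DT_t,\qquad M_t=\gamma_t\,DT_t^{-1}DT_t^{-\mathsf T},\qquad
L_tv=\operatorname{div}(M_t\nabla v)-\gamma_tBv,
$$

where the principal part acts componentwise. By a change of variables, $s_t=(q_t-\ell)\circ T_t$ is the unique solution in $H^1_0(\mathcal I)$ of $L_ts_t=\gamma_t\,\tilde f\circ T_t$.

For each component $v$ of an element of $X$ and every matrix field $M\in W^{1,\infty}(\Omega)$,

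$$
\zeta\operatorname{div}(M\nabla v)=\operatorname{div}(M\zeta\nabla v)-\nabla\zeta\cdot M\nabla v,\qquad
\zeta\nabla v=\nabla(\zeta v)-v\nabla\zeta\in H^1(\mathcal I).
$$

Hence $\operatorname{div}(M\nabla\,\cdot\,):X\to Y$ has norm at most $C\|M\|_{W^{1,\infty}}$. Since $M_t$ and $\gamma_t$ are differentiable at $0$ in $W^{1,\infty}$, the family $L_t:X\to Y$ is differentiable at $0$ in operator norm.

By Proposition 1, $L_0=\Delta-B$ is invertible. The Neumann series shows that $L_t^{-1}$ exists for small $t$ and is differentiable at $0$. As $\tilde f\in H^1(\Omega)$, the right-hand side $\gamma_t\,\tilde f\circ T_t$ is differentiable in $L^2(\mathcal I)\subset Y$. Therefore

$$
s_t=L_t^{-1}\big(\gamma_t\,\tilde f\circ T_t\big)\quad\text{is differentiable at }0\text{ in }X .
$$

The fixed functions $\ell$, $\psi$ and $\Delta\psi$ lie in $H^2(\Omega)$ and thus have material derivatives in $H^1$. It follows that $\dot q$, $\dot y$ and $\dot u$ exist in $H^1(\mathcal I)$.

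Finally, $q_t\circ T_t=s_t$ near $\Gamma$, and $s_t$ vanishes on $\Gamma$. Hence $(\nabla q_t)\circ T_t=\partial_ns_t\otimes DT_t^{-\mathsf T}n$ on $\Gamma$. The vector $DT_t^{-\mathsf T}n$ is a positive multiple of the exterior normal to $\mathcal I_t$, so

$$
a_t\circ T_t=|DT_t^{-\mathsf T}n|\;\partial_ns_t .
$$

The first factor is differentiable at $0$ in $C(\Gamma)$. The second is differentiable in $L^2(\Gamma)$, because $\partial_n:X\to L^2(\Gamma)$ is bounded. Thus $\dot a$ exists in $L^2(\Gamma)$. □
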